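# Adaptive Experimentation Leaks Model Error: An Information Floor and Tests of Power One

Claude

*Autonomous unpublished manuscript*

## Abstract

A design with as many settings as parameters can leave a wrong model untestable. An adaptive experimenter, however, must find that design from noisy data. We ask whether it can converge to the design and remain blind. For Gaussian regression on an interval, the answer is no when the optimal settings move with the parameter. For every policy and almost every truth, convergence forces at least $(\kappa_*-o(1))\log T$ nats of evidence against the interpolating model, with an explicit constant that is attained. Every policy that learns the optimal design therefore admits an anytime-valid adequacy test of power one, without added exploration. Universal inference can miss this evidence: in a $k$-parameter model it needs $(k/2)\log T$ nats at almost every truth, whatever its numerator. A test anchored at each null parameter avoids that cost. For greedy expected information gain we compute the exact rate, show that the anchored test has the optimal delay exponent, and find a transition from logarithmic to polynomial growth. The results are asymptotic, and the delays can be very long.

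## 1 Introduction

Designing for parameter estimation tends to concentrate measurements on few settings. In many $k$-parameter models the locally optimal design has exactly $k$ support points, where a wrong model can interpolate the truth. Choudhary (2026) turns this into a limit on model checking. The power of any level-$\alpha$ test is bounded in terms of $TD(\nu_T)$, the total misfit on the experimenter's own design. A policy confined to interpolable settings has power at most $\alpha$ forever.

That paper observes that greedy expected information gain (EIG) concentrates near such settings and sends $D(\nu_T)$ toward zero. This leaves the product $TD(\nu_T)$ undetermined. *Can an experimenter learn the optimal design and still keep its total evidence of model error bounded?*

A decay experiment shows what is at stake. Take the working model $e^{-\vartheta x}$ and the truth $e^{-x^\beta}$. The curves for $\vartheta=1$ cross at $x=1$, which is also the most informative setting at that parameter. For $0<\beta<2$, greedy EIG converges to this setting almost surely. An experimenter who had started and stayed there would never see the error. The greedy experimenter keeps correcting its estimate, and the corrections reveal the slope of the residual. Its total misfit, minimized over the working model, grows as follows.

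| True shape | Total misfit after $T$ greedy steps |
|---|---|
| $1/2<\beta<2$ | $\left\{\dfrac{(1-\beta)^2}{2(2\beta-1)}+o(1)\right\}\log T$ |
| $\beta=1/2$ | $(\log T)^{2+o(1)}$ |
| $0<\beta<1/2$ | of order $T^{1-2\beta}$ |

At $\beta=3/2$, a valid test rejects with probability one by time $\alpha^{-16+o(1)}$, and no valid test has a smaller exponent. The exponent does not depend on the noise level.

**Contributions.**

1. **An information floor** (Section 3). A sharp logarithmic lower bound holds for every policy whose design converges to a self-confirming design.
2. **Detection without exploration** (Section 4). When the optimal support moves with the parameter, every policy that learns it admits a test of power one against almost every truth. When the support is fixed, permanent blindness is possible.
3. **A limit of universal inference** (Section 5). No choice of numerator repairs that detector below $(k/2)\log T$ nats.
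4. **Exact rates for greedy EIG** (Section 6). We treat the Bayesian mutual-information rule itself, with no approximation in the policy.

**Scope.** We use a continuum of settings and Gaussian errors of known variance. Choudhary's finite-action statements are unaffected. Our general results for greedy EIG hold on the event that its design converges. For the decay example we prove that this event has probability one.

## 2 Related work

The conflict between estimation and lack-of-fit testing goes back at least to Box and Draper (1959). De Boi and Van Soom (2026) describe what a fixed design can test. Ma et al. (2026) give a two-setting example in which EIG never sees the error. Choudhary (2026) proves the power ceiling above, and obtains eventual detection from forced coverage or assumed separation. We derive separation from the requirement that the policy learn its design. Our limit points are self-confirming cases of the equilibria of Esponda and Pouzo (2016).

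The closest earlier idea comes from stochastic approximation. Lai and Robbins (1979, 1981) show that their root-finding schemes have squared design deviations of order $\log T$, and that this spread suffices to estimate a slope. Christopeit and Massmann (2019) study related, asymptotically collinear regressions generated by adaptive learning. Ying and Wu (1997) analyze likelihood recursions under a wrong model. These results concern specified recursions. Ours cover arbitrary policies and the rejection of a composite model. Convergence of information-maximizing designs is studied by Paninski (2005) and, for the adaptive Wynn algorithm, by Freise, Gaffke and Schwabe (2019). A transition at feedback strength $1/2$ is familiar from stochastic approximation and the elephant random walk (Bercu, 2018). The work here is to reduce exact greedy EIG to such a recursion.

Our almost-everywhere bounds follow the tradition of Rissanen (1984); for pathwise versions see Ploberger and Phillips (2003). Theorem 5 applies that coding argument to universal inference (Wasserman, Ramdas and Balakrishnan, 2020). Choudhary shows that no such coding cost holds uniformly at finite horizons, which is compatible with our asymptotic statement. Mixture martingales and their inversion are classical (Robbins, 1970), as is the minimax construction of consistent tests (Kraft, 1955). Ram and Ramdas (2026) obtain power-one tests for weakly compact nulls with i.i.d. data. In our problem the divergence per observation tends to zero, so the existence of enough information must itself be proved.

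## 3 An information floor under adaptive design

At step $t$ a policy selects $x_t$ in a compact interval $\mathcal X$ and observes $Y_t=m(x_t)+\varepsilon_t$. The truth $m$ is $C^2$, and the errors are independent standard normal after rescaling. The setting $x_t$ is measurable with respect to $\mathcal H_{t-1}$, generated by earlier outcomes and the policy's independent randomness.

The working model is $\{f_\vartheta:\vartheta\in\Theta\}$, where $\Theta\subset\mathbb R^k$ is compact and convex with nonempty interior. We take $f$ smooth on a neighborhood of $\mathcal X\times\Theta$ and put $g_\vartheta=\nabla_\vartheta f_\vartheta$. Write $P_m,P_\vartheta$ for the path laws and $L_{m,T},L_{\vartheta,T}$ for the likelihoods. A stopping time has *level $\alpha$* if it is finite with probability at most $\alpha$ under every $P_\vartheta$.

Each parameter $\theta$ has a target design
$$\xi_\theta=\sum_{i=1}^k w_i(\theta)\,\delta_{s_i(\theta)},$$
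with smooth nodes $s_1<\dots<s_k$ and continuous positive weights. We assume *saturation*: the matrix $J(\theta)$ with rows $g_\theta(s_i(\theta))^\top$ is invertible, and no other parameter reproduces $f_\theta$ at these nodes.

Let $\hat\nu_T$ be the empirical distribution of the settings. Define
$$V_T(\vartheta)=\frac12\sum_{t\le T}\{m(x_t)-f_\vartheta(x_t)\}^2,\qquad K_T=\min_\vartheta V_T(\vartheta),\qquad \mathcal S_\theta=\{\hat\nu_T\Rightarrow\xi_\theta\}.$$
In Choudhary's notation $K_T=TD(\hat\nu_T)$, and the quantity in the power ceiling satisfies $TD(\nu_T)\ge\mathbb EK_T$.

**Self-confirming designs.** Call $\theta$ an *equilibrium* if the residual $r=m-f_\theta$ vanishes at every $s_i(\theta)$. At an equilibrium, $K_T/T\to0$ on $\mathcal S_\theta$. Put $r_i'=r'(s_i)$, let $Ds$ be the Jacobian of the nodes, and define
$$R=\operatorname{diag}(r_i'),\qquad F=R\,Ds\,J^{-1},\qquad \kappa_*=\frac12\sum_{i,j}\frac{w_i}{w_j}\big[F(I-F)^{-1}\big]_{ij}^2 .\tag{1}$$
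When $I-F$ is invertible, $\kappa_*>0$ exactly when the residual has nonzero slope at some node with $\nabla s_i\ne0$.

Let $z_t$ be the displacement of $x_t$ from its nearest node. The evidence collected close to the nodes is measured by
$$V_T^\delta=\frac12\sum_i r_i'^2\sum_{t\le T}(x_t-s_i)^2\,\mathbf 1\{|x_t-s_i|\le\delta\},\qquad \underline\kappa=\lim_{\delta\downarrow0}\liminf_{T\to\infty}\frac{V_T^\delta}{\log T}.$$

A policy can guess one equilibrium in advance, so any floor must allow exceptional truths. We fix an arbitrary $m_0\in C^2$ and consider
$$m_\eta=m_0+\eta^\top\phi,\qquad \phi(x)=(1,x,\dots,x^{k-1})^\top,\qquad\eta\in\mathbb R^k.$$

**Theorem 1 (Information floor).** *Fix any policy and $m_0$. For Lebesgue-almost every $\eta$, the truth $m_\eta$ has finitely many equilibria, each interior to $\Theta$ with $I-F$ invertible. At each of them, almost surely on $\mathcal S_\theta$,*
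$$\liminf_T\frac{V_T(\theta)}{\log T}\ge\underline\kappa\ge\kappa_*,\qquad \limsup_T\frac{K_T}{\log T}\ge\kappa_* .$$
*In particular, $K_T\to\infty$ if $F\ne0$.*

*The constant is attained. Suppose $m_{\eta_0}$ has an interior equilibrium with $I-F$ invertible. Then some policy has $P_{m_\eta}(\mathcal S_\theta)=1$ and $V_T(\theta)/\log T\to\kappa_*$ almost surely, at the nearby equilibrium $\theta$, for almost every $\eta$ near $\eta_0$.*

Implied constants below may depend on the sample path. We use two standard almost-sure bounds.

- **(M1)** For predictable $c_t$ and every $\epsilon>0$, $|\sum_{t\le T}c_t\varepsilon_t|\le\epsilon\sum_{t\le T}c_t^2+O(1)$. For bounded $c_t$ the sum is $O(\sqrt{T\log\log T})$.
- **(M2)** For smooth $h$ and every $\epsilon>0$, $\sup_\vartheta|\sum_{t\le T}h(x_t,\vartheta)\varepsilon_t|=O(T^{1/2+\epsilon})$.

The first consists of the martingale strong law and the law of the iterated logarithm. The second follows from Sobolev embedding in $\vartheta$, Doob's inequality and Borel–Cantelli at dyadic times.

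For the proof, draw $\eta$ from the standard Gaussian law $\gamma$ and call the joint law $\mathbb P$. Write $\phi_t=\phi(x_t)$. Under any policy the posterior of $\eta$ is $N(\mu_t,\Gamma_t)$, where
$$\Gamma_t^{-1}=I+\sum_{j\le t}\phi_j\phi_j^\top,\qquad u_t:=\eta-\mu_t=\Gamma_t\Big(\eta-\sum_{j\le t}\phi_j\varepsilon_j\Big).\tag{2}$$

**Lemma 2 (Pathwise variance decomposition).** *Let $\psi\in C^1(\mathbb R^k)$, let $U$ be an interval, and put*
$$1_t=\mathbf 1\{x_t\in U\},\qquad b_t=x_t-\psi(\mu_{t-1}),\qquad\mathcal B_T=\sum_{t\le T}1_tb_t^2 .$$
*Then $\mathbb P$-almost surely, whenever $T^{-1}\sum\phi_t\phi_t^\top\to M\succ0$ and $T^{-1}\sum1_t\to w$,*
$$\sum_{t\le T}1_t\{x_t-\psi(\eta)\}^2=(1+o(1))\mathcal B_T+\big\{w\,\nabla\psi(\eta)^\top M^{-1}\nabla\psi(\eta)+o(1)\big\}\log T.$$

*Proof.* We first show that
$$\sum_{t\le T}1_tu_{t-1}u_{t-1}^\top=(wM^{-1}+o(1))\log T.\tag{3}$$
Fix a rational vector $v$. Put $a_t=v^\top\phi_t$, $S_t=\sum_{j\le t}a_j\varepsilon_j$ and $N_t=\sum_{j\le t}1_j$. The increment of $N_tS_t^2/t^2$ is
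$$\frac{N_t}{t^2}\big(a_t^2\varepsilon_t^2+2a_tS_{t-1}\varepsilon_t\big)+\{1_t-2w+o(1)\}\frac{S_{t-1}^2}{t^2}.$$
The increments sum to $O(\log\log T)$. The terms containing $\varepsilon_t^2$ sum to $(w\,v^\top Mv+o(1))\log T$, by partial summation and convergence of their centered series. Applying (M1) to the cross term gives
$$\sum_{t\le T}(2w-1_t)\frac{S_{t-1}^2}{t^2}=w\,v^\top Mv\log T+o\Big(\log T+\sum_{t\le T}\frac{S_{t-1}^2}{t^2}\Big).$$
The case $U=\mathcal X$ shows that $\sum S_{t-1}^2/t^2=(v^\top Mv+o(1))\log T$. Substituting this back gives $\sum1_tS_{t-1}^2/t^2=(w\,v^\top Mv+o(1))\log T$. Polarization, (2) and $t\Gamma_t\to M^{-1}$ prove (3).

Next put $\sigma_t=\sum_{j\le t}1_jb_j$, which is $\mathcal H_{t-1}$-measurable. Summation by parts gives
$$\sum_{t\le T}1_tb_tu_{t-1}=\sigma_Tu_T+\sum_{t\le T}\sigma_t(\mu_t-\mu_{t-1}).$$
The first term is $O(\sqrt{\mathcal B_T\log\log T})$ by Cauchy–Schwarz. Given $\mathcal H_{t-1}$, the increment $\mu_t-\mu_{t-1}$ is centered Gaussian with standard deviation $O(1/t)$. Hardy's inequality gives $\sum_{t\le T}(\sigma_t/t)^2\le4\mathcal B_T$. By (M1) in the filtration $\mathcal H_t$, the whole expression is therefore $o(\mathcal B_T+\log T)$.

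Finally, $x_t-\psi(\eta)=b_t-\nabla\psi(\eta)^\top u_{t-1}+o(|u_{t-1}|)$. Square and sum. ∎

*Proof of Theorem 1.* Let $\Phi(\theta)$ be the Vandermonde matrix with rows $\phi(s_i(\theta))^\top$. A parameter $\theta$ is an equilibrium of $m_\eta$ exactly when
$$\eta=\Psi(\theta):=\Phi(\theta)^{-1}\big((f_\theta-m_0)(s_i(\theta))\big)_{i\le k}.$$
Differentiating the equilibrium equations gives $\Phi\,D\Psi=J-R\,Ds=(I-F)J$. The set $\Psi(\partial\Theta)$ is null, and Sard's theorem shows that almost every $\eta$ is a regular value. This proves the first assertion.

Cover the regular points by countably many balls on which $\Psi$ is a diffeomorphism and $\psi=s\circ\Psi^{-1}$ extends to a $C^1$ map on $\mathbb R^k$. Apply Lemma 2 to every coordinate of these maps and every rational interval. By Fubini, all its conclusions hold $P_{m_\eta}$-almost surely for almost every $\eta$.

On $\mathcal S_\theta$ we have $M=\Phi^\top\operatorname{diag}(w)\Phi$, and a small interval around $s_i$ has frequency $w_i$. Since $R\,D\psi=F(I-F)^{-1}\Phi$,
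$$r_i'^2\,w_i\,\nabla\psi_i^\top M^{-1}\nabla\psi_i=\sum_j\frac{w_i}{w_j}\big[F(I-F)^{-1}\big]_{ij}^2 .$$
Dropping $\mathcal B_T\ge0$ and summing over the nodes gives $\underline\kappa\ge\kappa_*$. Taylor's theorem gives $V_T(\theta)\ge(1-C\delta)V_T^\delta$ for small $\delta$.

We now minimize over the working model. The function $V_T/T$ converges in $C^2(\Theta)$ to a function with a unique, nondegenerate minimum at $\theta$. Its minimizer $\theta_T$ therefore tends to $\theta$, and near $\theta$,
$$V_T(\vartheta)-K_T\asymp T|\vartheta-\theta_T|^2.\tag{4}$$
We may assume $K_T=O(\log T)$, since otherwise there is nothing to prove. Put $\Delta_j=K_{2^{j+1}}-K_{2^j}$. Monotonicity of $V_T$ in $T$ and (4) give $2^j|\theta_{2^{j+1}}-\theta_{2^j}|^2\le C\Delta_j$ for $j\ge j_0$. Telescoping and Cauchy–Schwarz then give
$$\sum_{j=j_0}^n2^j|\theta_{2^j}-\theta|^2\le C\sum_{j=j_0}^n\sum_{l\ge0}2^{-l/2}\Delta_{j+l}\le C\sum_{l\ge0}2^{-l/2}K_{2^{n+l+1}}=O(n).$$
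Thus $T|\theta_T-\theta|^2$ is bounded along a subsequence. Along it $K_T=V_T(\theta)-O(1)$, which proves the bound on $K_T$. Divergence follows because $K_T$ is nondecreasing.

For attainment, project $\mu_{t-1}$ onto a small ball around $\eta_0$ and apply the local inverse of $\Psi$, obtaining $\tilde\theta_t$. Draw $x_t$ from $\xi_{\tilde\theta_t}$. Each of $k$ separated intervals receives a positive fraction of the settings, so $\Gamma_t=O(1/t)$ and $\mu_t\to\eta$. For $\eta$ inside the ball, $\mathcal S_\theta$ holds, $z_t\to0$, and $\mathcal B_T$ is bounded at each node. Lemma 2 gives equality. ∎

## 4 Detection without a falsification budget

The floor is too small to pay for estimating all $k$ fitted values. We therefore test each null parameter against alternatives that include ones agreeing with it at its own nodes.

For a bounded function $h$, put
$$\Lambda_T(\vartheta,h)=\exp\sum_{t\le T}\Big[h(x_t)\{Y_t-f_\vartheta(x_t)\}-\tfrac12h(x_t)^2\Big].$$
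Fix a smooth $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$. Enumerate the pairs $(a_j,\delta_j)\in\mathbb Q^k\times\mathbb Q_{>0}$ for $j\ge1$, and define
$$h_{j,\vartheta}(x)=\sum_ia_{ji}\,\{x-s_i(\vartheta)\}\,\chi\Big(\frac{x-s_i(\vartheta)}{\delta_j}\Big),$$
$$Z_T(\vartheta)=\frac12\int\Lambda_T(\vartheta,v^\top\phi)\,\gamma(dv)+\frac12\sum_{j\ge1}2^{-j}\Lambda_T(\vartheta,h_{j,\vartheta}).$$
Discard $\vartheta$ permanently once $Z_T(\vartheta)>1/\alpha$. The *anchored test* $\tau_\alpha$ stops when all of $\Theta$ has been discarded. It depends on neither the policy nor $m_0$.

**Theorem 3 (Anchored test).** *The time $\tau_\alpha$ has level $\alpha$ under every policy. Let $\theta$ be an interior equilibrium of any truth $m$. Almost surely on $\mathcal S_\theta\cap\{\underline\kappa>0\}$, we have $Z_T(\vartheta)\to\infty$ for all $\vartheta$, and $\tau_\alpha<\infty$ for all $\alpha$. If also $\sum_{t\le T}z_t^2\le T^{o(1)}$, then*
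$$\limsup_{\alpha\downarrow0}\frac{\log\tau_\alpha}{\log(1/\alpha)}\le\frac1{\underline\kappa}.$$

*Proof.* Under $P_\vartheta$, the process $Z_T(\vartheta)$ is a nonnegative martingale of mean one. Ville's inequality gives the level.

Put $S_T(\vartheta)=\sum_{t\le T}\phi_t\{Y_t-f_\vartheta(x_t)\}$. Evaluating the Gaussian integral gives
$$\log Z_T(\vartheta)\ge c\,|S_T(\vartheta)|^2/T-C\log T.\tag{5}$$
On $\mathcal S_\theta$, saturation makes $S_T(\vartheta)/T$ converge to a nonzero vector, simultaneously for all $\vartheta\ne\theta$. So $Z_T(\vartheta)\to\infty$ for these parameters.

For $\theta$ itself, fix a small $\epsilon>0$. Choose $j$ with $|a_{ji}-r_i'|\le\epsilon|r_i'|$ and $\delta_j$ sufficiently small. Then $h=h_{j,\theta}$ satisfies
$$hr-(\tfrac12+\epsilon)h^2\ge(\tfrac12-C\epsilon)\sum_ir_i'^2(x-s_i)^2\chi\{(x-s_i)/\delta_j\}.$$
By (M1),
$$\log\Lambda_T(\theta,h_{j,\theta})\ge(1-2C\epsilon)V_T^{\delta_j/2}-O(1)\longrightarrow\infty.\tag{6}$$
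Each $Z_T$ is continuous in $\vartheta$. The discarded sets are thus open and increase to the compact set $\Theta$, so $\tau_\alpha<\infty$.

For the delay, fix $p>1/\underline\kappa$ and put $T=\lceil\alpha^{-p}\rceil$. By (6), some $j$ has $\liminf\log\Lambda_T(\theta,h_{j,\theta})/\log T>1/p$. Fix $\epsilon'>0$ and put $\varrho=T^{-1/2-\epsilon'}$. Both $h_{j,\theta}(x_t)$ and $r(x_t)$ are $O(|z_t|)$. By (M2), replacing $\theta$ by any $\vartheta$ within distance $\varrho$ changes $\log\Lambda_T(\theta,h_{j,\theta})$ by
$$O\Big(\varrho\sum_{t\le T}|z_t|+T\varrho^2+\varrho T^{(1+\epsilon')/2}\Big)=o(1).$$
For small $\alpha$, this whole ball is discarded by time $T$.

The maps $\vartheta\mapsto\int\phi\,(f_\theta-f_\vartheta)\,d\hat\nu_n$ vanish at $\theta$ and converge in $C^1$. Their limit has a unique zero, with invertible derivative there. Hence $|S_n(\vartheta)|\ge cn|\vartheta-\theta|-n^{1/2+o(1)}$ uniformly in $\vartheta$. At $n=\lceil T^{1+4\epsilon'}\rceil$, (5) gives $\log Z_n(\vartheta)\ge c'T^{2\epsilon'}$ outside the ball. Thus $\tau_\alpha\le n$ for small $\alpha$. Let $\epsilon'\downarrow0$ and $p\downarrow1/\underline\kappa$. ∎

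**Removing the convergence condition.** Call a policy *design-consistent* if $P_\theta(\mathcal S_\theta)=1$ for every $\theta\in\Theta$. This restricts its behavior only when the working model is correct. Call it *uniformly* design-consistent if, for a metric of weak convergence and every $\epsilon>0$,
$$\sup_\theta P_\theta\Big\{\sup_{T\ge n}\operatorname{dist}(\hat\nu_T,\xi_\theta)>\epsilon\Big\}\longrightarrow0 .$$

**Theorem 4 (Learning the design excludes blindness).**

1. *Suppose $Ds(\theta)\ne0$ for almost every $\theta$. For every design-consistent policy, every $m_0$ and every $\alpha\in(0,1)$, some level-$\alpha$ stopping time has power one against $m_0+q$ for almost every polynomial $q$ of degree at most $k$. If the policy is uniformly design-consistent, one stopping time serves all $m_0$.*
2. *Suppose $s$ is constant. Under some design-consistent policy, every level-$\alpha$ test has power at most $\alpha$ against every truth that has an equilibrium.*

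For real-analytic nodes these two cases are exhaustive.

*Proof.* Write $q=\eta^\top\phi+cx^k$, and let $\Psi_c$ be the map $\Psi$ built from $m_0+cx^k$. When $\eta=\Psi_c(\theta)$, the residual at $\theta$ equals $c\prod_i(x-s_i(\theta))$ plus a function that does not depend on $c$. If $\nabla s_i(\theta)\ne0$, at most one $c$ gives $F=0$. The pairs $(\theta,c)$ with $F=0$ therefore form a null set. So does their image under the smooth map $(\theta,c)\mapsto(\Psi_c(\theta),c)$.

Consider the universally measurable event
$$\mathcal N=\{\text{for some }\vartheta,\ \mathcal S_\vartheta\text{ holds and }\sup\nolimits_TZ_T(\vartheta)<\infty\}.$$
It has probability one under every $P_\vartheta$. Under $m_0+q$, (5) shows that a parameter witnessing $\mathcal N$ must almost surely be an equilibrium. Theorems 1 and 3 exclude the equilibria for almost every $q$. Hence
$$P_{m_0+q}(\mathcal N)=0\quad\text{for almost every }q.\tag{7}$$

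Let $\bar P$ average these laws over Gaussian coefficients of $q$, and let $P_\pi=\int P_\vartheta\,\pi(d\vartheta)$. By (7), $\bar P\perp P_\pi$ for every probability $\pi$ on $\Theta$. Taking the infimum over $\mathcal H_T$-measurable $\varphi$ with values in $[0,1]$, we get
$$\inf_\varphi\{P_\pi\varphi+\bar P(1-\varphi)\}\downarrow0\qquad(T\to\infty).$$
At a fixed horizon, $P_\vartheta$ is continuous in total variation. The displayed functions of $\pi$ are thus upper semicontinuous on a weakly compact set, and Dini's argument makes their convergence uniform.

The tests $\varphi$ form a weak-* compact convex set. The minimax theorem therefore supplies times $T_j$ and tests $\varphi_j$ with
$$\sup_\vartheta P_\vartheta\varphi_j+\bar P(1-\varphi_j)\le\alpha2^{-j-1}.$$
Stop at the first $T_j$ with $\varphi_j\ge1/2$. This rule has level $\alpha$ and stops $\bar P$-almost surely, as required.

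In the uniform case, choose $n_j$ so that the probability in the definition is at most $\alpha2^{-j-1}$ for $\epsilon=1/j$. Run the anchored test at level $\alpha/2$. Also discard $\vartheta$ if $\operatorname{dist}(\hat\nu_T,\xi_\vartheta)>1/j$ for some $j$ and $T\ge n_j$. The total level is at most $\alpha$. A parameter that is never discarded would witness $\mathcal N$, so (7) and compactness give power one.

For part 2, draw each setting from $\xi_{\hat\theta}$, with $\hat\theta$ a least-squares estimate. Every node has positive frequency, so saturation and (M2) give design consistency. A truth with equilibrium $\theta$ has path law exactly $P_\theta$. This is the saturation argument of Choudhary (2026). ∎

A straight line has its D-optimal nodes at the endpoints and falls under part 2. Exponential decay and Michaelis–Menten kinetics fall under part 1 on parameter ranges where their moving node is interior. Part 1 applies to the adaptive Wynn algorithm whenever the D-optimal design is unique and any $k$ distinct settings identify the parameter. Freise, Gaffke and Schwabe (2019, Theorem 3.1 and the preceding discussion) prove almost-sure asymptotic D-optimality under that identifiability condition.

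## 5 What universal inference cannot retain

The detector used by Choudhary (2026) and Ma et al. (2026) is
$$E_T=Q_T\big/\sup_\vartheta L_{\vartheta,T},$$
where $Q_T$ is a product of predictable sub-probability densities. Unlike the anchored test, it uses one numerator against all null parameters.

**Theorem 5 (Cost of a common numerator).** *Fix a policy, $m_0$ and any numerator, which may depend on both. For almost every $\eta$, at each equilibrium of $m_\eta$ and almost surely on $\mathcal S_\theta$,*
$$\log E_T\le(1+o(1))V_T(\theta)-\{k/2-o(1)\}\log T.$$
*In particular, suppose $\mathcal S_\theta$ and $\limsup V_T(\theta)/\log T<k/2$ hold almost surely. Then $E_T\to0$, and the probability of ever rejecting tends to zero as $\alpha\downarrow0$.*

*Proof.* Put $\bar L_T=\int L_{m_v,T}\,\gamma(dv)$. Under $\mathbb P$, the ratio $Q_T/\bar L_T$ is a nonnegative supermartingale, hence almost surely bounded. On $\mathcal S_\theta$, Bayes' formula and (2) give
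$$\log\frac{\bar L_T}{L_{m_\eta,T}}=\tfrac12\log\det\Gamma_T+\tfrac12u_T^\top\Gamma_T^{-1}u_T-\tfrac12|\eta|^2=-\tfrac k2\log T+O(\log\log T).$$
By (M1), $\log(L_{m_\eta,T}/L_{\theta,T})=(1+o(1))V_T(\theta)+O(1)$. Add the three logarithms and apply Fubini. For the last claim, $E_T\to0$ implies $\sup_TE_T<\infty$. ∎

## 6 The exact rate of greedy EIG

Give $\Theta$ a smooth positive prior density. Greedy EIG chooses $x_{t+1}$ to maximize $I_t(x)$, the mutual information between $\vartheta$ and $f_\vartheta(x)+\varepsilon$ under the working posterior.

Let the target designs be locally D-optimal, so that $w_i=1/k$. Fix an interior equilibrium $\theta$ of any truth $m$. Put $\ell(x)=J^{-\top}g_\theta(x)$ and $d(x)=|\ell(x)|^2$. The equivalence theorem of Kiefer and Wolfowitz (1960) gives $d\le1$, with equality at the nodes. We assume these maxima are nondegenerate:

- $d<1$ away from the nodes;
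- $d''(s_i)<0$ at interior nodes;
- $d'(s_i)\ne0$ at endpoint nodes.

Define a matrix $G$ whose rows vanish at endpoint nodes, and whose other entries are
$$G_{ij}=\frac{2\{\ell_j'(s_i)\,\ell_i'(s_j)+\mathbf 1_{i=j}|\ell'(s_i)|^2\}}{d''(s_i)}.$$
Put
$$B=(I-G)\,Ds\,J^{-1},\qquad A=G+BR,\qquad \lambda=\max\operatorname{Re}\operatorname{spec}A.$$
The matrix $A$ describes how past settings move the next one. They act directly through $G$, and they bias the fitted parameter through $BR$.

**Theorem 6 (Growth of own-design evidence).** *The following statements hold almost surely on $\mathcal S_\theta$ under greedy EIG.*

1. *If $\lambda<1/2$, then $\sum_{t\le T}z_t^2=O(\log T)$ and*
$$\lim\frac{K_T}{\log T}=\lim\frac{V_T(\theta)}{\log T}=\underline\kappa=\kappa_{\rm EIG}:=\tfrac12\operatorname{tr}(R\Sigma R),$$
*where $\Sigma$ solves $(A-\frac12I)\Sigma+\Sigma(A-\frac12I)^\top+BB^\top=0$.*
2. *Suppose exactly one node is interior to $\mathcal X$. If $\lambda=1/2$, then $K_T=(\log T)^{2+o(1)}$. If $1/2<\lambda<1$, then $K_T/T^{2\lambda-1}$ has a finite, strictly positive limit.*

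The proof is in Appendix A. It expands the mutual information, shows that the visit counts balance, and reduces the displacements to a linear stochastic equation. Rescaling the responses leaves $F$, $A$ and $R\Sigma R$ unchanged. Neither $\kappa_*$ nor $\kappa_{\rm EIG}$ therefore depends on the noise level. A more precise instrument makes proportionally smaller design corrections.

**Corollary 7 (Optimal delay and the detector threshold).** *Suppose $\lambda<1/2$ and $\kappa=\kappa_{\rm EIG}>0$.*

1. *Almost surely on $\mathcal S_\theta$, $\tau_\alpha\le\alpha^{-1/\kappa+o(1)}$ as $\alpha\downarrow0$. For any level-$\alpha$ stopping times $\tau'_\alpha$ and any $0<p<1/\kappa$, $P_m(\mathcal S_\theta,\ \tau_\alpha'\le\alpha^{-p})\to0$.*
2. *Let $Q_T$ mix over polynomials of degree less than $2k$ with standard Gaussian coefficients. Then $\log E_T\ge(\kappa-k/2-o(1))\log T$ almost surely on $\mathcal S_\theta$. The threshold $k/2$ in Theorem 5 is thus sharp.*

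*Proof.* The upper bound on the delay follows from Theorems 3 and 6. On $\mathcal S_\theta$, (M1) gives $\log(L_{m,T}/L_{\theta,T})\sim\kappa\log T$. Take $T=\lfloor\alpha^{-p}\rfloor$ and $\kappa<\kappa'<1/p$. A change of measure gives
$$P_m(\mathcal S_\theta,\ \tau_\alpha'\le T)\le\alpha T^{\kappa'}+P_m\big(\mathcal S_\theta,\ L_{m,T}/L_{\theta,T}>T^{\kappa'}\big)\longrightarrow0.$$

For part 2, Appendix A also shows that $\sum z_t^4<\infty$, and that the maximum-likelihood estimate satisfies $T|\hat\theta_T-\theta|^2=o(\log T)$. Hence $\sup_\vartheta L_{\vartheta,T}=L_{\theta,T}T^{o(1)}$.

Let $q_0$ be the polynomial of degree less than $2k$ that matches $m$ and $m'$ at the nodes. Since $(m-q_0)(x_t)=O(z_t^2)$, (M1) gives $\log(L_{q_0,T}/L_{m,T})=O(1)$. Restrict the mixture to polynomials $q_0+h$ with
$$|h(s_i)|\le T^{-1/2},\qquad |h'(s_i)|\le1/\log T\qquad(i\le k).$$
This symmetric set of $h$ has volume $T^{-k/2-o(1)}$, and the prior density is bounded below on it. On this set $\sum h(x_t)^2=O(1)$, so $\log(L_{q_0+h,T}/L_{q_0,T})$ is linear in $h$ up to $O(1)$. Jensen's inequality gives $Q_T\ge L_{m,T}T^{-k/2-o(1)}$. ∎

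**The decay example.** Let $f_\vartheta(x)=e^{-\vartheta x}$ on $\mathcal X=\Theta=[1/L,L]$, with $L>1$. The optimal node is $s(\vartheta)=1/\vartheta$.

**Proposition 8 (Global convergence for decay curves).** *Suppose $0<m<1$ and $m(1/\theta)=1/e$ for an interior $\theta$. Suppose also that $a(x)=-x^{-1}\log m(x)$ satisfies $\sup_x|xa'(x)/a(x)|<1$. Then greedy EIG has $x_t\to1/\theta$ almost surely.*

The proof is in Appendix B. Write $s=1/\theta$ and $\beta=-e\,s\,m'(s)$. Here $J=-s/e$, $Ds=-s^2$ and $G=0$. Consequently $A=F=1-\beta$, and
$$\kappa_*=\frac{(1-\beta)^2}{2\beta^2},\qquad \kappa_{\rm EIG}=\frac{(1-\beta)^2}{2(2\beta-1)}\quad(\beta>1/2).$$
The truth $e^{-x^\beta}$ satisfies the proposition for $0<\beta<2$, with the same $\beta$. This gives the table in Section 1.

The hypotheses also hold for $e^{-x^\beta}+\eta$ with $\eta$ small. If $2-\sqrt2<\beta<2$ and $\beta\ne1$, then $0<\kappa_{\rm EIG}<1/2$ for these truths. The anchored test has power one against all of them, at every level. For any fixed numerator, the infinite-horizon power of universal inference tends to zero with $\alpha$ against almost all of them.

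## 7 Discussion

Knowing a saturated design and learning it have different consequences for model checking. The first can hide an error permanently. The second requires corrections, and Theorem 1 gives the least evidence those corrections can carry. Whether the evidence leads to rejection then depends on the form of the test. Below $(k/2)\log T$ nats, improving a common numerator cannot give power one at all levels, except on a null set of truths.

These conclusions leave the practical case for a falsification budget intact. A delay of $\alpha^{-16+o(1)}$ is prohibitive, and Corollary 7 shows that only a change of policy can improve its exponent. The floor also needs settings that can move continuously, so it does not apply on a fixed finite grid.

We have not proved convergence of greedy EIG under general misspecification. Nor have we determined its rate when $\lambda\ge1/2$ and several nodes are interior. Non-Gaussian outcomes and efficient computation of the anchored test are also left open.

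## Appendix A. Proof of Theorem 6

Work on $\mathcal S_\theta$ and assign each setting to its nearest node. At time $t$, let $N_i$ be the number of settings assigned to node $i$, and put $\hat w_i=N_i/t$. Let $y_i$ be their mean displacement and $\bar\varepsilon_i$ their mean error. For an arbitrarily small $\delta>0$, put
$$e_t=\frac1t\sum_{u\le t}z_u^2+t^{-1+\delta},\qquad \omega_t=\max_i|\hat w_i-1/k|.$$
Both tend to zero, and $|y|^2+|\bar\varepsilon|^2=O(e_t)$.

### A.1 Expanding the information gain

By (M2), the normalized negative log likelihood converges in every $C^j(\Theta)$, up to an additive constant. Its limit is $(2k)^{-1}\sum_i\{f_\theta(s_i)-f_\vartheta(s_i)\}^2$, which has a unique nondegenerate minimum at $\theta$. Thus the maximum-likelihood estimate $\hat\theta=\hat\theta_t$ tends to $\theta$, and the normalized Hessian $H_t$ at $\hat\theta$ has a positive definite limit.

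Laplace's method applies uniformly in large $t$. Under the posterior, $\vartheta-\hat\theta$ has mean $O(t^{-1})$ and second-moment matrix $t^{-1}H_t^{-1}+O(t^{-2})$. Its third and fourth moments are $O(t^{-2})$. For smooth functions $a,b$ of the parameter, Taylor expansion gives
$$\operatorname{Cov}(a,b)=t^{-1}\nabla a(\hat\theta)^\top H_t^{-1}\nabla b(\hat\theta)+O(t^{-2}).\tag{8}$$

Write $f=f_\vartheta(x)$ and $f'=\partial_xf_\vartheta(x)$, and let $p$ be the predictive density of $Y=f+\varepsilon$. Then
$$\partial_xp(v)=-\partial_v\{p(v)\,\mathbb E(f'\mid Y=v)\},\qquad\partial_v\log p(v)=\mathbb E(f\mid Y=v)-v.$$
Differentiating the entropy of $Y$ and integrating by parts gives
$$I_t'(x)=\mathbb E\operatorname{Cov}(f,f'\mid Y)=\operatorname{Cov}(f,f')-\operatorname{Cov}\{\mathbb E(f\mid Y),\mathbb E(f'\mid Y)\}.\tag{9}$$
This is a gradient identity of the type given by Palomar and Verdú (2006).

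Conditioning on $Y$ reweights the posterior by $\exp\{\Delta(Y-\mathbb Ef)-\Delta^2/2\}$, where $\Delta=f-\mathbb Ef$ is bounded. This weight differs from one by at most $C|\Delta|e^{C|Y|}$. Its posterior mean is bounded below, by Jensen's inequality. Hence $|\mathbb E(a\mid Y)-\mathbb Ea|\le Ce^{C|Y|}/t$ for $a=f,f'$, and the last covariance in (9) is $O(t^{-2})$. For a constant $c_t$, (8) now gives
$$2tI_t(x)=c_t+g_{\hat\theta}(x)^\top H_t^{-1}g_{\hat\theta}(x)+O(t^{-1})\quad\text{in }C^1(\mathcal X).\tag{10}$$

For any smooth $h$, uniformly in $\vartheta$,
$$\frac1t\sum_{u\le t}h(x_u,\vartheta)\{Y_u-f_\vartheta(x_u)\}=\sum_i\hat w_i\,h(s_i,\theta)\,[Ry+\bar\varepsilon-J(\vartheta-\theta)]_i+O(e_t+|\vartheta-\theta|^2).\tag{11}$$
Taylor's theorem handles the terms without noise. The noise multiplying $h(x_u,\theta)-h(s_i,\theta)$ sums to $O(1+\sum z_u^2)$ by (M1). The noise multiplying $h(x_u,\vartheta)-h(x_u,\theta)$ sums to $O(|\vartheta-\theta|t^{(1+\delta)/2})$ by (M2).

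Take $h=g$ and $\vartheta=\hat\theta$, so that the left side of (11) vanishes. Since $\hat\theta\to\theta$, we obtain $|\hat\theta-\theta|^2=O(e_t)$ and
$$J(\hat\theta-\theta)=Ry+\bar\varepsilon+O(e_t).\tag{12}$$
Taking $h=\nabla_\vartheta^2f$ then shows that the residual term of $H_t$ is $O(e_t)$. Expanding its other term around the mean settings gives
$$H_t=\sum_i\hat w_i\,g_{\hat\theta}(s_i+y_i)\,g_{\hat\theta}(s_i+y_i)^\top+O(e_t).$$
Let $\ell(x;\vartheta,y)$ be the coordinates of $g_\vartheta(x)$ in the basis $(g_\vartheta(s_j+y_j))_{j\le k}$. Then (10) becomes
$$2tI_t(x)=c_t+\sum_j\frac{\ell_j(x;\hat\theta,y)^2}{\hat w_j}+O(e_t)\quad\text{in }C^1(\mathcal X).\tag{13}$$
The sum converges in $C^2$ to $kd$. Therefore $z_t\to0$, and displacements from endpoint nodes are eventually zero.

### A.2 Balancing the counts and locating the next setting

At $x=s_i+y_i$, the sum in (13) equals $1/\hat w_i$. At an interior node, its slope there is $O(\omega_t+\sqrt{e_t})$ and it is locally strongly concave. At an endpoint node, $y_i=O(1/t)$. In both cases its maximum near node $i$ is $1/\hat w_i+O(\omega_t^2+e_t)$.

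The selected node thus satisfies $\hat w_i\le1/k+O(\omega_t^2+e_t)$. Apply this at the last visit to each node, and use $\sum_iN_i=t$. We get
$$t\omega_t\le C\max_{u\le t}u(\omega_u^2+e_u).$$
The sequence $te_t$ is nondecreasing and $\omega_t\to0$. Taking running maxima and absorbing the quadratic term gives
$$\omega_t=O(e_t).\tag{14}$$

Let $X_i(\vartheta,y)$ maximize $|\ell(x;\vartheta,y)|^2$ near $s_i$. It is smooth at interior nodes and constant at endpoint nodes. At $(\theta,0)$ we have $\partial_{y_j}\ell(x)=-\ell_j(x)\,\ell'(s_j)$. Implicit differentiation therefore gives $D_yX=G$.

The equivalence theorem gives $X(\vartheta,s(\vartheta)-s(\theta))=s(\vartheta)$, so $D_\vartheta X=(I-G)Ds$. A perturbation of size $O(e_t)$ in $C^1$ moves a nondegenerate maximizer by $O(e_t)$. By (12)–(14), when node $i$ is selected,
$$z_{t+1}=(Ay+B\bar\varepsilon)_i+O(e_t).\tag{15}$$

### A.3 A linear stochastic equation

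Realize the error at the $j$th visit to node $i$ as $W_i(j)-W_i(j-1)$, for independent Brownian motions $W_i$. This preserves the law of the experiment. For real $n>0$, let $\zeta_i(n)$ be the displacement at visit $\lceil n\rceil$ to node $i$, and put $\bar\zeta(n)=n^{-1}\int_0^n\zeta$.

Just before that visit, (14) makes every count equal to $n+O(ne_t)$, and hence at most $2n$ for large $n$. Almost surely, $|W(n')-W(n)|=O(|n'-n|+\log n)$ for $n'\le2n$. Thus (15) gives
$$\zeta(n)=A\bar\zeta(n)+\frac{BW(n)}n+\rho(n),\qquad |\rho(n)|=O\Big(\frac1n\int_0^{2n}|\zeta|^2+n^{-1+\delta}\Big).\tag{16}$$
Variation of constants for $n(\zeta-\rho)$ gives, with a random vector $c$,
$$\zeta(n)=\rho(n)+n^{A-I}\Big\{c+\int_1^nu^{-A}\big(B\,dW(u)+A\rho(u)\,du\big)\Big\}.\tag{17}$$

Assume $\lambda<1$ and fix $0<a<a'<\min(1/2,1-\lambda)$. For $u\le n$ we have $\|(n/u)^{A-I}\|\le C(u/n)^{a'}$. Integration by parts and $W(u)=O(u^{1-a})$ show that the Gaussian term
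$$\zeta^\circ(n)=n^{A-I}\int_1^nu^{-A}B\,dW(u)$$
is $O(n^{-a})$.

Put $\mathcal M(n)=\sup_{u\le n}u^a|\zeta(u)|$. Since $\zeta\to0$, the integral term in (16) is $o(n^{-a}\mathcal M(2n))$. Equation (17) then gives $\mathcal M(n)\le C+\frac12\mathcal M(2n)$. Iterating, and using the trivial bound $\mathcal M(n)=O(n^a)$, shows that $\mathcal M$ is bounded. Since $\delta$ is arbitrary,
$$\zeta(n)=O(n^{-a}),\qquad\rho(n)=O(n^{-2a})\qquad\text{for all }a<\min(1/2,1-\lambda).\tag{18}$$

Two expansions convert displacements into evidence:
$$V_T(\theta)=\frac12\sum_i\{r_i'^2+o(1)\}\int_0^{N_i}\zeta_i^2+O(1),\qquad V_T(\theta)-K_T=\frac T{2k}|Ry|^2+o\Big(\sum_{t\le T}z_t^2\Big).\tag{19}$$
The first follows from $z_t\to0$, and holds for each small-$\delta$ quantity $V_T^\delta$ too. For the second, the noiseless version of (11) gives $J(\theta_T-\theta)=Ry+O(T^{-1}\sum z_t^2)$. Now expand $V_T$ around its minimizer $\theta_T$.

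### A.4 The three regimes

**The case $\lambda<1/2$.** Equations (17) and (18) give $\zeta-\zeta^\circ=O(n^{-1/2-\epsilon})$ for some $\epsilon>0$. The process $e^{v/2}\zeta^\circ(e^v)$ is an Ornstein–Uhlenbeck process with stable drift matrix $A-I/2$ and noise matrix $B$. Its stationary covariance is $\Sigma$. The ergodic theorem gives
$$\int_0^n\zeta\zeta^\top=(\Sigma+o(1))\log n.$$
For any fixed $\epsilon'\in(0,1)$, split the integral defining $\bar\zeta(n)$ at $\epsilon'n$. Cauchy–Schwarz gives $n|\bar\zeta(n)|^2\le(C\epsilon'+o(1))\log n$. Hence $T|y|^2=o(\log T)$, and (19) proves part 1. Equations (18) and (12) also give $\sum z_t^4<\infty$ and $T|\hat\theta_T-\theta|^2=o(\log T)$, as used in Corollary 7.

**Reduction to one node.** Now let $i$ be the only interior node, with $\lambda\ge1/2$. The other rows of $A$ and $B$ vanish, so $\lambda=A_{ii}$. Since $G_{ii}\le0$, we have $B_{ii}r_i'>0$. The endpoint coordinates of $\bar\zeta$ are $O(1/n)$ and can be absorbed in $\rho$. Equations (16) and (17) become scalar, with $A=\lambda$ and noise $b\widetilde W$, where $b\ne0$ and $\widetilde W$ is a standard Brownian motion.

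**The case $\lambda=1/2$.** By (17) and (18), $\sqrt n\,\zeta(n)=b\,W^*(\log n)+O(1)$ for a Brownian motion $W^*$. Almost surely $\int_0^v(W^*)^2=v^{2+o(1)}$. The upper bound is the law of the iterated logarithm. The lower bound follows from scaling, the Brownian small-ball bound and Borel–Cantelli at dyadic $v$. Also $T|y|^2\le(\log T)^{1+o(1)}$. Equation (19) gives $K_T=(\log T)^{2+o(1)}$.

**The case $1/2<\lambda<1$.** By (18), the integrals in (17) converge and $n^{1-\lambda}\zeta(n)$ has a finite limit $\Xi$. By (19),
$$\frac{K_T}{(T/k)^{2\lambda-1}}\longrightarrow\frac{r_i'^2\,\Xi^2}2\Big(\frac1{2\lambda-1}-\frac1{\lambda^2}\Big).$$
The last factor is positive. It remains to show that $\Xi\ne0$.

On $\{\Xi=0\}$,
$$\zeta(n)=\rho(n)-n^{\lambda-1}\int_n^\infty u^{-\lambda}\big(b\,d\widetilde W(u)+\lambda\rho(u)\,du\big).$$
With (16), this improves any decay exponent $a\in((1-\lambda)/2,1/2)$ to every exponent below $\min(2a,1/2)$. Starting from (18), finitely many improvements give $\rho(n)=O(n^{-3/4})$. Consequently
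$$\sqrt n\,\zeta(n)+b\,n^{\lambda-1/2}\int_n^\infty u^{-\lambda}\,d\widetilde W(u)\longrightarrow0.\tag{20}$$

For integer $n$, replace $\zeta(n)$ by zero unless the $n$th visit occurs before any count exceeds $2n$. On $\mathcal S_\theta$ this changes only finitely many terms. The modified variable is determined by $W|_{[0,2n]}$ and the policy's randomness.

The part of (20) integrated over $[2n,\infty)$ is independent of these variables. It is Gaussian with a positive variance that does not depend on $n$. The left side of (20) therefore lies in $[-\epsilon,\epsilon]$ with probability at most $C\epsilon$, for a deterministic $C$. Fatou's lemma and $\epsilon\downarrow0$ show that $\mathcal S_\theta\cap\{\Xi=0\}$ has probability zero. ∎

## Appendix B. Proof of Proposition 8

Put $c=\sup_x|xa'(x)/a(x)|<1$ and $\Delta=\limsup_t|\log(\theta x_t)|$. Fix $\epsilon>0$. Since $a(1/\theta)=\theta$, eventually $|\log(a(x_t)/\theta)|\le c\Delta+\epsilon$.

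At setting $x$, the squared misfit $(e^{-a(x)x}-e^{-\vartheta x})^2$ increases strictly as $\vartheta$ moves away from $a(x)$. Compare parameters with $\log(\vartheta/\theta)\ge c\Delta+3\epsilon$ to those with $\log(\vartheta/\theta)\in[c\Delta+\epsilon,c\Delta+2\epsilon]$. At every late step, the former incur a uniformly positive extra misfit. The same holds on the other side of $\theta$. By (M2), the posterior mass outside
$$\mathcal I=\{\vartheta:|\log(\vartheta/\theta)|\le c\Delta+3\epsilon\}$$
is exponentially small in $t$. The log posterior density is $O(t)$-Lipschitz. The density is therefore $O(t)$, and the posterior variance is at least a constant times $t^{-2}$.

Let $\vartheta,\vartheta'$ be conditionally independent posterior draws given the prospective outcome $Y$. By (9),
$$I_t'(x)=\frac12\,\mathbb E\Big[\int_{\vartheta'}^{\vartheta}xe^{-ux}\,du\int_{\vartheta'}^{\vartheta}(1-ux)e^{-ux}\,du\Big].$$
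The mean responses are bounded. The joint law of $(\vartheta,\vartheta')$ thus has a density bounded above and below by positive constants, relative to two independent copies of the current posterior.

Suppose $\log(\theta x)\ge c\Delta+4\epsilon$. On $\mathcal I^2$ the integrand is at most $-c'(\vartheta-\vartheta')^2$, for some $c'>0$. The variance bound makes this contribution dominate the exponentially small remainder. Hence $I_t'(x)<0$ for all large $t$, uniformly over such $x$. Symmetrically, $I_t'(x)>0$ when $\log(\theta x)\le-c\Delta-4\epsilon$.

All late maximizers therefore satisfy $|\log(\theta x)|\le c\Delta+4\epsilon$. Letting $\epsilon\downarrow0$ gives $\Delta\le c\Delta$, so $\Delta=0$. ∎
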